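# A Short Convergence Proof for the Federated Incremental Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we revisit the federated incremental subgradient method of Boontawee, Prangprakhon, and Nimana for convex bilevel optimization. Their main theorem states that the iterates converge to the bilevel solution, and its proof tracks the minimizers of a sequence of regularized problems. We give a short proof in which these minimizers never appear. It rests on one observation: the bilevel solution itself solves the problem with regularization parameter $\lambda$ up to an error $o(\lambda)$. The proof needs only three of the original stepsize conditions, and an example shows that none of the three can be omitted.

## I. Introduction

Federated learning lets several clients fit a common model while their data stay local. In each round, the clients improve a shared point separately, and a server averages the results. When the total loss has many minimizers, a second objective can be used to choose among them. This letter concerns the proof that such a scheme reaches the chosen minimizer.

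### A. Problem and Existing Methods

Write $[s]:=\{1,\dots,s\}$. Following [1], we study the problem

$$
\text{minimize } H(x)\quad\text{subject to } x\in\operatorname*{argmin}_{y\in X}F(y),\qquad F:=\sum_{i=1}^S\sum_{j=1}^{I_i}f^i_j. \tag{P}
$$

There are $S$ clients, client $i$ holds $I_i\ge1$ functions, and $m:=\sum_{i=1}^S I_i$. The following assumption, taken from [1], is in force throughout.

**Assumption 1.**

- (i) $H:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $\mu_H>0$.
- (ii) Each $f^i_j:\mathbb R^n\to\mathbb R$ is convex.
- (iii) $X$ is a nonempty compact convex subset of $\mathbb R^n$.

The minimizers of $F$ over $X$ then form a nonempty compact convex set, so (P) has exactly one solution $x^*$.

Iterative regularization methods approach $x^*$ by taking steps of size $\gamma_k$ on $F+\lambda_kH$, where $\lambda_k\to0$. Let $x^*_\lambda$ denote the minimizer of $F+\lambda H$ over $X$. Three kinds of convergence proof are relevant here.

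The first tracks the moving point $x^*_{\lambda_k}$. Amini and Yousefian [2] used it for an incremental method, and Boontawee, Prangprakhon, and Nimana [1] adapted it to their *federated incremental subgradient method* (FISM). It requires two results of [3], namely the convergence $x^*_{\lambda_k}\to x^*$ and a bound on $\|x^*_{\lambda_k}-x^*_{\lambda_{k-1}}\|$. It also requires a change of reference point in every round and a lemma on recursive sequences.

The second goes back to Cabot [4] and Solodov [5], and was developed for $\epsilon$-subgradient methods by Helou and Simões [6]. In [6], one first proves that the iterates approach the inner-level solution set, and then that they approach the bilevel solution set. Each stage has its own case analysis, but strong convexity is not needed.

The third is the closest to ours. Cominetti, Peypouquet, and Sorin [7] analyzed a regularized subgradient flow through its distance to the fixed point $x^*$, and May [8] did the same for the smooth gradient projection method. These proofs still introduce $x^*_\lambda$, because they control the error by $H(x^*)-H(x^*_\lambda)$. In [8], a subsequence argument shows that this error vanishes, and a lemma on recursive sequences finishes the proof.

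### B. Contributions

We give a short, self-contained proof of the convergence theorem for FISM [1, Theorem 9], under fewer hypotheses. It consists of a compactness observation (Lemma 2), an estimate for one round (Lemma 3), and a few lines that combine them (Theorem 5). It uses no regularized minimizers, no subsequences, and no preliminary convergence result for the inner level. Consecutive values of $\lambda_k$ are never compared.

The ingredients have known origins. Measuring the distance to $x^*$ is the idea of [7], [8]. Lemma 2 is a form of the classical first-order expansion of the regularized optimal value (see Attouch [9]), which we prove directly. Lemma 3 adapts the incremental estimate of Nedić and Bertsekas [10]. Stepsize conditions of the type we keep occur in [6]. Our contribution is the short route through these ideas to the theorem of [1].

*Notations:* We write $P_X$ for the metric projection onto $X$ and $\partial f(x)$ for the subdifferential of $f$ at $x$. We take only the following textbook facts for granted [11].

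- The map $P_X$ is nonexpansive.
- A convex function $\mathbb R^n\to\mathbb R$ is continuous and has a subgradient at every point. Its subgradients are uniformly bounded on bounded sets.
- For $x,y\in\mathbb R^n$ and $h\in\partial H(x)$, strong convexity gives

$$
\langle h,x-y\rangle\ge H(x)-H(y)+\tfrac{\mu_H}{2}\|x-y\|^2. \tag{1}
$$

## II. Federated Incremental Subgradient Method

We first recall the method of [1].

**Algorithm 1 (FISM).** Take $x_1\in\mathbb R^n$ and positive sequences $\{\gamma_k\}$ and $\{\lambda_k\}$. For $k=1,2,\dots$:

1. The server picks $\mathcal H_k\in\partial H(x_k)$ and broadcasts $x_k$ and $\mathcal H_k$.
2. Each client $i\in[S]$ sets $x^i_{k,1}=x_k$. For $j=1,\dots,I_i$, it picks $g^i_{k,j}\in\partial f^i_j(x^i_{k,j})$ and computes
$$
x^i_{k,j+1}=P_X\Big[x^i_{k,j}-\gamma_k\Big(g^i_{k,j}+\frac{\lambda_k}{m}\mathcal H_k\Big)\Big]. \tag{2}
$$
3. The server sets $x_{k+1}=\frac1S\sum_{i=1}^S x^i_{k,I_i+1}$.

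The starting point may lie outside $X$. Since $X$ is convex, however, $x_k$ and all $x^i_{k,j}$ belong to $X$ once $k\ge2$. We write

$$
V_k:=\|x_k-x^*\|^2,\qquad \Delta_\lambda(x):=F(x)-F(x^*)+\lambda\big(H(x)-H(x^*)\big).
$$

The first lemma says that $x^*$ minimizes $F+\lambda H$ over $X$ up to an error $o(\lambda)$.

**Lemma 2.** *For every $\varepsilon>0$, there is $\bar\lambda>0$ such that $\Delta_\lambda(x)\ge-\varepsilon\lambda$ for all $x\in X$ and $\lambda\in(0,\bar\lambda]$.*

*Proof.* Let $Y:=\{x\in X: H(x)\le H(x^*)-\varepsilon\}$. On $X\setminus Y$, the claim holds for every $\lambda>0$, because $F\ge F(x^*)$ on $X$.

The set $Y$ is compact. Since $x^*$ solves (P), $Y$ contains no minimizer of $F$ over $X$. By continuity, there are $\delta,M>0$ such that $F-F(x^*)\ge\delta$ and $H-H(x^*)\ge-M$ on $Y$ (vacuously, if $Y$ is empty). Hence $\Delta_\lambda\ge\delta-\lambda M\ge0$ on $Y$ whenever $0<\lambda\le\bar\lambda:=\delta/M$. ∎

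Next, we estimate the effect of one round. If $\{\lambda_k\}$ is bounded, we can fix a constant $L$ such that

$$
\Big\|g+\frac{\lambda_k}{m}h\Big\|\le L\quad\text{for all } k,i,j,\ \ x,y\in X,\ \ g\in\partial f^i_j(x),\ \ h\in\partial H(y).
$$

**Lemma 3.** *Let $\{x_k\}$ be generated by FISM with $\{\lambda_k\}$ bounded. Then, for all $k\ge2$,*

$$
S(V_{k+1}-V_k)\le-\mu_H\gamma_k\lambda_kV_k-2\gamma_k\Delta_{\lambda_k}(x_k)+m^2L^2\gamma_k^2. \tag{3}
$$

*Proof.* Fix $k\ge2$. The update (2) is a projected subgradient step for the convex function

$$
\phi^i_j:=f^i_j+\frac{\lambda_k}{m}\langle\mathcal H_k,\cdot\rangle .
$$

The subgradients of $\phi^i_j$ at points of $X$ have norm at most $L$. Thus $\phi^i_j$ is $L$-Lipschitz on $X$, and each local step has length at most $\gamma_kL$. In particular, $\|x^i_{k,j}-x_k\|\le(j-1)\gamma_kL$. It follows that

$$
\begin{aligned}
\|x^i_{k,j+1}-x^*\|^2-\|x^i_{k,j}-x^*\|^2
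&\le-2\gamma_k\big(\phi^i_j(x^i_{k,j})-\phi^i_j(x^*)\big)+\gamma_k^2L^2\\
&\le-2\gamma_k\big(\phi^i_j(x_k)-\phi^i_j(x^*)\big)+(2j-1)\gamma_k^2L^2 .
\end{aligned}
$$

The first line uses the nonexpansiveness of $P_X$ and the subgradient inequality. The second uses the Lipschitz bound.

Now sum over $j\in[I_i]$ and $i\in[S]$. The left side telescopes to $\sum_i\|x^i_{k,I_i+1}-x^*\|^2-SV_k$, which is at least $S(V_{k+1}-V_k)$ by the convexity of $\|\cdot\|^2$. Since $\sum_{i,j}(2j-1)=\sum_iI_i^2\le m^2$, we obtain

$$
S(V_{k+1}-V_k)\le-2\gamma_k\big(F(x_k)-F(x^*)+\lambda_k\langle\mathcal H_k,x_k-x^*\rangle\big)+m^2L^2\gamma_k^2 .
$$

Applying (1) to the inner product gives (3). ∎

The main theorem needs the following stepsize conditions.

**Assumption 4.**

- (i) $\lambda_k\to0$.
- (ii) $\gamma_k/\lambda_k\to0$.
- (iii) $\sum_{k=1}^\infty\gamma_k\lambda_k=\infty$.

**Theorem 5.** *Under Assumptions 1 and 4, every sequence $\{x_k\}$ generated by FISM converges to $x^*$.*

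*Proof.* Put $\alpha_k:=\mu_H\gamma_k\lambda_k/S$. Then $\sum_k\alpha_k=\infty$, and $\alpha_k\to0$ because $\gamma_k\lambda_k=(\gamma_k/\lambda_k)\lambda_k^2$.

Let $\varepsilon>0$ and $r:=3\varepsilon/\mu_H$. By Lemma 2 and Assumption 4(i), (ii), there is $N\ge2$ such that

$$
\alpha_k\le1,\qquad \Delta_{\lambda_k}(x_k)\ge-\varepsilon\lambda_k,\qquad m^2L^2\gamma_k\le\varepsilon\lambda_k\qquad\text{for all }k\ge N.
$$

For these $k$, inequality (3) gives $V_{k+1}-V_k\le-\alpha_kV_k+\alpha_kr$, that is,

$$
V_{k+1}-r\le(1-\alpha_k)(V_k-r).
$$

The factors $1-\alpha_k$ are nonnegative, so we may iterate:

$$
V_{k+1}-r\le V_N\prod_{l=N}^k(1-\alpha_l)\le V_N\exp\Big(-\sum_{l=N}^k\alpha_l\Big)\longrightarrow0 .
$$

Hence $\limsup_kV_k\le3\varepsilon/\mu_H$. As $\varepsilon>0$ was arbitrary, $x_k\to x^*$. ∎

**Remark 6.** Theorem 5 contains [1, Theorem 9]. Indeed, [1, Assumption 6] consists of Assumption 4 and the following further requirements, none of which was used above:

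- $\{\gamma_k\}$ and $\{\lambda_k\}$ are nonincreasing, and $\gamma_1\lambda_1\mu_H\le2m$;
- $\sum_k\gamma_k^2<\infty$;
- $\displaystyle\sum_k\frac{(1-\lambda_k/\lambda_{k+1})^2}{\gamma_{k+1}\lambda_{k+1}}<\infty$ and $\displaystyle\frac{(1-\lambda_k/\lambda_{k+1})^2}{\gamma_{k+1}^2\lambda_{k+1}^2}\to0$.

For example, $\gamma_k=\gamma_1k^{-a}$ and $\lambda_k=\lambda_1k^{-b}$ satisfy Assumption 4 whenever $0<b<a$ and $a+b\le1$. This includes exponents $a\le1/2$, which [1] excludes.

The rate for the averaged iterate [1, Theorem 11] also follows from (3). We include its proof, which is the telescoping argument of [1], for completeness.

**Theorem 7.** *Let $\theta\in(0,\frac12)$, $a=\frac{1+\theta}{2}$, and $b=\frac12-\theta$. Let $\{x_k\}$ be generated by FISM with $\gamma_k=\gamma_1k^{-a}$ and $\lambda_k=\lambda_1k^{-b}$, where $\gamma_1,\lambda_1>0$. Then there is a constant $C$ such that, for all $K\ge1$,*

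$$
F(\hat x_K)-F(x^*)\le\frac{C}{K^{1/2-\theta}},\qquad\text{where }\ \hat x_K:=\frac{\sum_{k=1}^K\gamma_kx_k}{\sum_{k=1}^K\gamma_k}.
$$

*Proof.* Let $D:=H(x^*)-\min_XH\ge0$. For $k\ge2$, inequality (3) yields

$$
2\gamma_k\big(F(x_k)-F(x^*)\big)\le S(V_k-V_{k+1})+2D\gamma_k\lambda_k+m^2L^2\gamma_k^2 .
$$

Sum over $2\le k\le K$ and add the term with $k=1$, which is a constant. Since $2a>1$ and $a+b<1$, there is $C'>0$, independent of $K$, such that

$$
\sum_{k=1}^K\gamma_k\big(F(x_k)-F(x^*)\big)\le C'K^{1-a-b}.
$$

Dividing by $\sum_{k=1}^K\gamma_k\ge\gamma_1K^{1-a}$ and applying Jensen's inequality gives the claim with $C=C'/\gamma_1$. ∎

## III. Example

We show that Theorem 5 fails if any one part of Assumption 4 is deleted. Take

$$
n=S=m=1,\qquad X=[-1,1],\qquad F(x)=|x|,\qquad H(x)=\tfrac12(x-2)^2,\qquad x_1=1.
$$

Here $x^*=0$, and FISM reads

$$
x_{k+1}=P_X\big[x_k-\gamma_k\big(g_k+\lambda_k(x_k-2)\big)\big],\qquad g_k\in\partial F(x_k).
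$$

- *Only (i) fails.* Let $\gamma_k=1/k$ and $\lambda_k=1$. The search direction vanishes at $1$, so $x_k=1$ for all $k$.
- *Only (ii) fails.* Let $\gamma_k=4$ and $\lambda_k=1/(2k)$. Before projection, the point $1$ moves to $-3+4\lambda_k\le-1$, and the point $-1$ moves to $3+12\lambda_k\ge1$. The iterates therefore alternate between $1$ and $-1$.
- *Only (iii) fails.* Let $\gamma_k=8^{-k}$ and $\lambda_k=1/k$. Step $k$ has length at most $4\gamma_k$, and $\sum_k4\gamma_k=4/7$. Hence $x_k\ge3/7$ for all $k$.

## IV. Concluding Remarks

We proved the convergence of FISM by comparing the iterates directly with the bilevel solution. In each round, strong convexity removes a fraction of order $\gamma_k\lambda_k$ from the squared distance to that solution. The errors caused by regularization and by the local steps are both $o(\gamma_k\lambda_k)$, so the distance tends to zero. The conditions in [1] on the variation of $\lambda_k$ serve only to track the regularized minimizers, and they disappear together with those minimizers.

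Lemma 2 is qualitative, so the proof gives no rate for $\|x_k-x^*\|$. Under a growth condition on $F$, one could estimate $\delta$ in terms of $\varepsilon$ and insert the result into (3). Sharp bounds on the regularization error under such conditions are given in [12].
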